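# Tight Memory Bounds for Loss- and Cost-Oblivious Optimal Caching Over Lossy Networks With Fixed Routes

Claude

*Autonomous unpublished manuscript*

***Abstract*— The best content placement in a lossy cache network depends on the loss rates, the link costs, and the relative importance of throughput and delivery cost. We determine how much extra memory removes this dependence. Consider an $n$-node network with known demand, equal-size items and fixed routes, in which the routes through any node continue in at most $b$ different ways. Call a placement $\rho$-*universal* if it matches both the maximum throughput and the minimum delivery cost attainable with the original caches, for all link costs and all loss rates under which every end-to-end round trip succeeds with probability at least $\rho$. For $n\ge(4b/\rho)^4$, we prove that the worst-case factor by which the caches must be enlarged to hold such a placement is**

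$$\Theta\!\left(\frac b\rho\cdot\frac{\log n}{\log(2/\rho)}\right).$$

**A deterministic polynomial-time algorithm attains this bound without reading any loss rate or link cost. Under unrestricted loss rates, the same placement loses at most $1+\rho$ times as much traffic as the optimum, and the memory is again tight. Finally, suppose that each request chooses among $m$ paths and that an $\varepsilon\le 1/4$ fraction of the total demand may be given up. Then the factor needed for throughput is $\Theta(m/\varepsilon)$, whatever the network size and the loss rates.**

***Index Terms*— Cache optimization, throughput, routing cost, packet loss, resource augmentation.**

## I. Introduction

A cache network answers a request at the first node of its route that holds the requested item. Deciding what each node should hold is NP-hard. The standard guarantee for arbitrary topologies is a $(1-1/e)$-approximation of the *caching gain*, that is, of the cost saved relative to empty caches [2]–[5].

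Chu, Yu, Lui and Lin [1] extended this theory to lossy links. They considered throughput, which matters to clients, and the routing cost for satisfied requests (RCS), which matters to the operator. Under fixed routing, they showed that any weighted sum of the two gains is a caching gain with suitable *virtual weights*. They also showed that the two metrics can prefer different placements. Their simulations nevertheless found the metrics to be strongly correlated in some cases, and they asked when this happens and how to characterize it.

Two limitations remain in this line of work. First, a placement is tuned to one set of loss rates, one set of link costs and one tradeoff parameter. Wireless links change quickly, and refilling the caches after each change generates traffic. Second, a guarantee on the gain says little about what is left over. A network that could lose 1% of its requests may lose more than a third of them within a $(1-1/e)$ guarantee. Ioannidis and Yeh [3] list guarantees on the routing cost itself as an important open question.

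We ask whether memory can overcome both limitations. *How much larger must the caches be for one placement to match every placement of the original size, in both metrics, whatever the losses and costs turn out to be?* For a single known environment a factor of two is enough, since one can store both optima. But there is a continuum of environments. Even without losses, the obvious solution stores one optimal placement per link, and this takes a factor proportional to the route length.

We answer the question up to a constant factor. Our contributions are as follows.

1) We introduce *$k$-dominance*, a property of a placement that involves neither loss rates nor costs. It implies optimality in throughput, in RCS and in every weighted sum of the two, whenever round trips succeed with probability at least $1/k$.

2) For arbitrary topologies, capacities and fixed routes, we compute a $k$-dominant placement in polynomial time. The caches are enlarged by a factor $O\big(bk\,(1+\log(bn)/\log(k+1))\big)$, where $b$ bounds the number of ways in which routes continue from a node. For a single-gateway routing tree and constant $k$, this is $O(\log n)$. Under unrestricted losses, the lost traffic is within a factor $1+1/k$ of the optimum.

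3) We prove a lower bound that matches in $n$, $b$ and $\rho=1/k$ simultaneously, for $n\ge(4b/\rho)^4$. It holds regardless of running time.

4) We show that the dependence on $n$, $b$ and $\rho$ disappears if an $\varepsilon$ fraction of the demand may be given up. A factor $\Theta(m/\varepsilon)$ is then necessary and sufficient for throughput, even when each request chooses among $m$ paths after the losses are known.

All of these are resource augmentation results. They do not improve the ratio $1-1/e$ at equal memory.

Section II presents the model and the problem. Section III gives the algorithms and their analysis, and Section IV proves that their memory is optimal. Section V reviews related work, and Section VI concludes.

## II. Model and Problem Description

### A. Model

We use the fixed-routing model of [1]. The network is a graph $G(V,E)$ with $n$ nodes. Node $v$ has an integer capacity $C_v\ge0$, and the items of the catalog $\mathcal C$ have unit size.

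A request $r\in\mathcal R$ consists of an item $i_r$, a rate $\lambda_r>0$, and a loop-free route $(p_1,\dots,p_K)$, $K\ge2$, from its source to a server of $i_r$. Several requests may share a source and an item, so multi-path routing with fixed splitting ratios is included. We write $\lambda(D)=\sum_{r\in D}\lambda_r$ and $\Lambda=\lambda(\mathcal R)$.

A *continuation* at $v$ is a route suffix $(p_l,\dots,p_K)$ with $p_l=v$ and $l<K$. The *divergence* $b$ is the largest number of distinct continuations at any node. Under destination-based forwarding, $b$ is at most the number of servers. A routing tree toward one gateway has $b=1$.

A placement $X$ assigns a set $X_v\subseteq\mathcal C$ to each node. It has *memory factor* $M$ if $|X_v|\le MC_v$ for all $v$, and it is *feasible* if it has memory factor 1. It serves $r$ at the first position $h_X(r)$ of the route that holds $i_r$, where $h_X(r)=K$ if no cache does. Links are oriented in the direction of the requests. We denote by $U_e(X)$ the set of requests whose route crosses link $e$ before position $h_X(r)$.

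An *environment* consists of loss rates $f_{uv}\in[0,1]$ and costs $w_{uv}\ge0$. For $e=(u,v)$, let $a_e=(1-f_{uv})(1-f_{vu})$. If $r$ is served at position $h$, its success probability and its cost are

$$A_{r,h}=\prod_{l<h}a_{(p_l,p_{l+1})},\qquad R_{r,h}=\sum_{l<h}\frac{w_{p_{l+1}p_l}}{\prod_{j<l}(1-f_{p_{j+1}p_j})}.$$

The two metrics of [1, Eqs. (6) and (12)] are

$$TP(X)=\sum_r\lambda_rA_{r,h_X(r)},\qquad RCS(X)=\sum_r\lambda_rR_{r,h_X(r)}.$$

The *lost traffic* is $\Lambda-TP(X)$. For $0<\rho\le1$, an environment is *$\rho$-reliable* if $A_{r,K}\ge\rho$ for every request.

**TABLE I. Main Notations**

| Symbol | Meaning |
|---|---|
| $n$, $b$ | Number of nodes, route divergence |
| $\rho$ | Lower bound on round-trip success probability |
| $X$ | Our placement, in enlarged caches |
| $Z$ | A competing feasible placement |
| $U_e(X)$ | Requests that must cross link $e$ under $X$ |
| $\lambda(D)$, $\Lambda$ | Rate of a request set $D$, total rate |

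### B. Problem Formulation

**Definition 1:** A placement $X$ is *$\rho$-universal* if $TP(X)\ge TP(Z)$ and $RCS(X)\le RCS(Z)$ for every $\rho$-reliable environment and every feasible $Z$.

Such a placement attains at least the optimal value of the problem MAX-TP-RCS-FR of [1], for every tradeoff parameter and every $\rho$-reliable environment. We seek one with the smallest memory factor. An example shows that no constant factor is enough, even on a line and even for approximate optimality.

**Lemma 1:** For every $L$ and $\gamma\ge1$, there is a demand on a line of $L$ unit caches with the following property. If $RCS(X)$ is within a factor $\gamma$ of the feasible optimum for all link costs, without losses, then $X$ has memory factor at least $\ln L-1$.

*Proof:* Number the caches $1,\dots,L$ toward the server, and fix $0<\delta<1/(\gamma L^2)$. Node $s$ requests item $j$ at rate $\delta^{s+j-1}$ whenever $s+j-1\le L$.

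Let only the link out of node $t$ have a cost. Storing item $j$ at node $t-j+1$, for $j\le t$, serves all requests with $s+j-1\le t$ before this link. The optimum therefore sends a rate of at most $L^2\delta^{t+1}<\delta^t/\gamma$ across it. So $X$ must serve every request with $s+j-1=t$ before the link.

As $t$ varies, this forces item $j$ into every window of $j$ consecutive nodes. Hence $X$ stores at least $\sum_j\lfloor L/j\rfloor\ge L(\ln L-1)$ copies. □

The next definition removes the environment from the problem.

**Definition 2:** A placement $X$ is *$k$-dominant* if, for every link $e$ and every feasible $Z$,

$$k\,\lambda\big(U_e(X)\setminus U_e(Z)\big)\le\lambda\big(U_e(Z)\setminus U_e(X)\big).\tag{1}$$

In words, a competitor that removes one unit of our traffic from a link must add $k$ other units to that link.

**Lemma 2:** Let $X$ be $k$-dominant, and let $\Phi(X)=\sum_e\sum_{r\in U_e(X)}\lambda_r\omega_{r,e}$. Suppose that each link has a number $\omega_e\ge0$ with $\omega_e\le\omega_{r,e}\le k\omega_e$ for all requests routed over it. Then $\Phi(X)\le\Phi(Z)$ for every feasible $Z$. In particular, $X$ is $\rho$-universal if $k\ge1/\rho$.

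*Proof:* By (1),

$$\Phi(X)-\Phi(Z)\le\sum_e\omega_e\Big[k\lambda\big(U_e(X)\setminus U_e(Z)\big)-\lambda\big(U_e(Z)\setminus U_e(X)\big)\Big]\le0.$$

For the last claim we use the virtual weights of [1]. Let $e=(p_l,p_{l+1})$. The lost traffic has $\omega_{r,e}=(1-a_e)A_{r,l}$, and RCS has $\omega_{r,e}=w_{p_{l+1}p_l}/\prod_{j<l}(1-f_{p_{j+1}p_j})$. In both cases the only dependence on $r$ is through a probability in $[\rho,1]$. □

*Remark (inexact demand):* Suppose that the true rates differ from those used to compute $X$ by request-dependent factors in $[1,\gamma]$. These factors can be absorbed into $\omega_{r,e}$, so $k\ge\gamma/\rho$ suffices. No reshuffling is needed while the demand and the losses stay in these ranges.

## III. Solution

### A. Analysis

Our main result is the following.

**Theorem 1:** There is a deterministic polynomial-time algorithm that, given the requests, the capacities and an integer $k\ge1$, returns a placement $X$ with memory factor

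$$O\!\left(bk\Big(1+\frac{\log(bn)}{\log(k+1)}\Big)\right)$$

and the following properties.

(a) $X$ is $k$-dominant, and hence $\rho$-universal for all $\rho\ge1/k$.

(b) For arbitrary loss rates and every feasible $Z$,
$$\Lambda-TP(X)\le(1+1/k)\,\big(\Lambda-TP(Z)\big).$$

We derive Theorem 1 from a statement about failed links in a tree. In a *tree instance*, every request travels upward from its source to the root, which serves all items. Given a set $F$ of failed links, we use three terms.

- A placement *delivers* $r$ if it serves $r$, possibly at the root, without crossing a link of $F$.
- Otherwise it *loses* $r$.
- It *shields* $r$ if it stores $i_r$ on the route of $r$ below some failed link of that route.

**Theorem 2:** For a tree instance with $N\ge2$ nodes and an integer $k\ge1$, one can compute in deterministic polynomial time a placement $X$ with memory factor $O(k(1+\log_{k+1}N))$ and the following property. For every link set $F$ and every feasible $Z$, the sets

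$$W=\{r: Z\text{ delivers }r,\ X\text{ loses }r\},\qquad S=\{r: Z\text{ loses }r,\ X\text{ shields }r\}$$

satisfy $k\lambda(W)\le\lambda(S)$.

*Proof of Theorem 1 from Theorem 2:* Create one tree node for each continuation, with the capacity of the continuation's first node. Its parent is the suffix obtained by deleting that first node. All one-node suffixes are merged into the root. The tree has at most $bn+1$ nodes, and each route becomes a path to the root.

Apply Theorem 2 to this tree, and let each network node store the union of the contents of its at most $b$ copies. This gives the claimed memory factor, and no request is served later in the network than in the tree. A feasible $Z$ lifts to a feasible tree placement with the same serving positions, by giving $Z_v$ to every copy of $v$. It therefore suffices to compare the two placements in the tree.

If $F$ is a single tree link $e$, then $W=U_e(X)\setminus U_e(Z)$ and $S=U_e(Z)\setminus U_e(X)$. A route uses at most one copy of any network link. Summing over the copies proves (1), and Lemma 2 completes (a).

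For (b), let each network link $e$ fail independently with probability $1-a_e$, and let $F$ contain all copies of the failed links. The lost traffic of a placement is the expected rate of the requests that it loses. For every $F$, the rate lost by $X$ exceeds the rate lost by $Z$ by at most $\lambda(W)\le\lambda(S)/k$, and $Z$ loses all of $S$. Taking expectations gives (b). □

We will twice use the locally greedy rule of [16], in the following form.

**Lemma 3:** Let each request $r$ of a set $D$ have a set $P_r$ of admissible nodes. Let $y\ge0$ satisfy $\sum_iy_{vi}\le\beta_v$ for integers $\beta_v$, and put $y(r)=\sum_{v\in P_r}y_{vi_r}$. One can efficiently store at most $2\beta_v$ items at each $v$ so that the set $H\subseteq D$ of requests with a copy at an admissible node satisfies

$$\sum_{r\in D\setminus H}\lambda_r\,y(r)\le\lambda(H)/2.$$

*Proof:* Visit the nodes with $\beta_v>0$ in any order. At $v$, consider the requests that are still uncovered and for which $v$ is admissible. Store the $2\beta_v$ items with the largest total rate among them, or all their items if there are fewer. Let $H_v$ be the set of newly covered requests.

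For each item $i$, the requests in $D\setminus H$ for $i$ with $v\in P_r$ have total rate at most $\lambda(H_v)/(2\beta_v)$. Multiply by $y_{vi}$ and sum over $i$ and $v$. □

### B. Multi-Scale Placement Algorithm

We now construct the placement of Theorem 2. We may assume that $C_v\le|\mathcal C|$. We may also assume that $k\le|\mathcal C|$, since otherwise every nonzero cache can store the whole catalog.

*Algorithm Overview:* We measure distance along a route in cache slots. Stage 1 works through geometrically increasing distances. At each distance it captures as much of the remaining demand as a competitor could serve within a much longer distance. Stage 2 lets each node store its locally most popular items, with a separate ranking for each distance at which Stage 1 captures requests.

Let $v^+$ be the parent of $v$. Set $d(\text{root})=0$ and $d(v)=d(v^+)+C_v$. For a link $e=(v,v^+)$, put $d(e)=d(v^+)$. For a request $r$ with source $s$, put $d(r)=d(s)$. Thus $d(r)-d(e)$ is the total capacity that $r$ passes before link $e$. Let

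$$B=k+1,\qquad\sigma_j=B^j\quad(j\ge0),\qquad\sigma_\infty=\infty.$$

*Groups:* At scale $j$, every request with $d(r)\ge\sigma_j$ has a checkpoint $t_j(r)=\sigma_j(\lfloor d(r)/\sigma_j\rfloor-1)\ge0$. It satisfies

$$\sigma_j\le d(r)-t_j(r)\le2\sigma_j-1.\tag{2}$$

The *gate* of $r$ at this scale is the unique node $g$ on its route with $d(g^+)\le t_j(r)<d(g)$. Requests with the same scale, checkpoint $t$ and gate $g$ form a *group* $\Gamma$.

For $r\in\Gamma$, let $P_r$ be its route from the source up to and including $g$. Let $T_\Gamma$ be the union of these paths. Every $v\in T_\Gamma$ has $t<d(v)<t+2\sigma_j$. Define

$$c_v=d(v)-\max\{t,d(v^+)\}.$$

Then $c_v\le\min\{C_v,2\sigma_j\}$, and $c_v=C_v$ for $v\ne g$. By (2), $\sum_{v\in P_r}c_v\ge\sigma_j$ for every $r\in\Gamma$.

Call $v$ *small* at scale $j$ if $C_v\le\sigma_j/(2N)$. The small nodes of the whole tree have total capacity at most $\sigma_j/2$. The budget of $v\in T_\Gamma$ is

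$$\beta^\Gamma_v=\begin{cases}0&\text{if $v$ is small,}\\(8B+6)\,c_v&\text{otherwise.}\end{cases}$$

**Stage 1:** Process the scales in increasing order. For each group $\Gamma$, let $D_\Gamma$ be the set of its members that were not captured at a smaller scale. With $y(r)=\sum_{v\in P_r}y_{vi_r}$, solve the following problem, which is a linear program:

$$\max\ \sum_{r\in D_\Gamma}\lambda_r\min\{1,y(r)\}\quad\text{subj. to}\quad\sum_iy_{vi}\le\beta_v^\Gamma\ \ (v\in T_\Gamma),\quad y\ge0.\tag{3}$$

Call $r\in D_\Gamma$ *heavy* if $y(r)\ge1/2$, and *light* otherwise.

*Rule 1:* Apply Lemma 3 to the light requests and store the resulting items.

*Rule 2:* For each item $i$, choose $\xi_{\Gamma,i}\in[0,1)$ as specified in Lemma 4 below. Let $Y_{vi}$ be the sum of $2y_{ui}$ over the nodes $u$ from $v$ to $g$, inclusive. Store $i$ at $v$ if $\xi_{\Gamma,i}\in[Y_{vi}-2y_{vi},\,Y_{vi})$.

Along $P_r$, the intervals for item $i_r$ partition $[0,2y(r))$. So Rule 2 serves every heavy request within $P_r$, whatever $\xi$ is.

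The *captured* set $H_\Gamma$ consists of the heavy requests and the light requests covered in Rule 1. These sets do not depend on $\xi$, and they are pairwise disjoint over all groups and scales. The *level* $\ell(r)$ is the scale at which $r$ is captured, or $\infty$ if it never is.

Let $X^0$ be the union of everything stored in Stage 1. A captured request is served at or below its gate, and every node $v$ strictly below the gate has $d(v^+)\ge t+1$. Hence, by (2), for any non-root node $v$ on the route of $r$,

$$X^0\text{ does not serve }r\text{ at or below }v\ \Longrightarrow\ d(r)-d(v^+)\le2\sigma_{\ell(r)}-2.\tag{4}$$

**Stage 2:** Visit the non-root nodes with $C_v\ge1$, descendants first. Let $J_v$ be the least $j$ with $\sigma_j\ge N^2C_v$. A request routed through $v$ is *pending* at $v$ if $X^0$ does not serve it at or below $v$, and no Stage 2 copy serves it strictly below $v$. Its *class* at $v$ is $\min\{\ell(r),J_v\}$.

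*Rule 3:* For each class $c$, store at $v$ the $4kC_v$ items with the largest pending rate in that class. If fewer items have a positive rate, store all of those.

Let $H_{v,c}$ be the set of pending requests of class $c$ whose item is selected for that class. These sets are pairwise disjoint, because a served request is never pending again. The output $X$ is the union of the two stages.

**Lemma 4:** The numbers $\xi_{\Gamma,i}$ can be chosen in deterministic polynomial time so that $X$ has memory factor $O(k(1+\log_BN))$.

*Proof:* Nodes with $C_v=0$ store nothing, so let $C_v\ge1$. At each scale, $v$ lies in at most two trees $T_\Gamma$. Indeed, $t$ is a multiple of $\sigma_j$ in $(d(v)-2\sigma_j,\,d(v))$, and $v$ and $t$ determine the gate. Therefore

$$\mu_v:=2\sum_\Gamma\beta_v^\Gamma\le4(8B+6)\sum_{j:\ \sigma_j<2NC_v}\min\{C_v,2\sigma_j\}=O\big(kC_v(1+\log_BN)\big).$$

Here the scales with $\sigma_j\le C_v$ contribute at most $4C_v$ to the last sum, and at most $1+\log_B(2N)$ scales remain. Rule 1 stores at most $\mu_v$ items at $v$.

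Let $Q_v$ count the copies that Rule 2 puts at $v$. If the $\xi_{\Gamma,i}$ are independent and uniform, then $Q_v$ is a sum of independent indicators with mean at most $\mu_v$. Thus $\mathrm E[2^{Q_v}]\le e^{\mu_v}\le4^{\mu_v}$, and

$$\mathrm E\Big[\sum_v2^{Q_v-2\mu_v}\Big]\le N.$$

Each $\xi_{\Gamma,i}$ has at most $2N+1$ distinct outcomes, and the conditional expectations of this sum are explicit sums of products. Fix the variables one at a time without increasing the expectation. This gives $Q_v\le2\mu_v+\log_2N$ for all $v$, and $\log_2N\le k\log_BN$.

Finally, (4) shows that a request pending at $v$ satisfies

$$1\le C_v\le d(r)-d(v^+)\le2\sigma_{\ell(r)}-2.\tag{5}$$

Every nonempty class $c$ therefore has $C_v/2<\sigma_c\le\sigma_{J_v}<BN^2C_v$. There are $O(1+\log_BN)$ such classes, and each takes at most $4kC_v$ slots. □

The number of groups is polynomial, so the whole algorithm runs in polynomial time.

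### C. Performance Guarantee

The next lemma shows that a group captures as much demand as any competitor serves up to a link far above the gate.

**Lemma 5:** Let $\Gamma$ be a group with scale $j$, checkpoint $t$ and gate $g$. Let $e$ be a link on the path from $g$ to the root with $d(e)\ge t-4B\sigma_j$. For every feasible $Z$, the requests of $D_\Gamma$ that $Z$ serves below $e$ have total rate at most $\lambda(H_\Gamma)$.

*Proof:* We first show that $\lambda(H_\Gamma)$ is at least the value of (3). Heavy requests contribute at most their own rate to that value. Let $H$ be the set of covered light requests. They contribute at most $\lambda(H)/2$, since they are light. The uncovered light requests contribute at most $\lambda(H)/2$ by Lemma 3. This proves the claim.

It remains to simulate $Z$ within the budgets of (3). Let $I$ be the set of items that $Z$ stores either at a small node, or at a node from $g$ up to the lower end of $e$. Then

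$$|I|\le\sigma_j/2+d(g)-d(e)\le\sigma_j/2+(4B+2)\sigma_j=(8B+5)\,\sigma_j/2.$$

Fix an order on $I$. Going down from $g$, let each non-small node $v\in T_\Gamma$ store the next $(8B+5)c_v$ items after those stored by its ancestors in $T_\Gamma$, until $I$ is exhausted. On each path $P_r$, the non-small nodes have $\sum c_v\ge\sigma_j/2$. So every such path contains all of $I$.

In addition, let each non-small $v\ne g$ in $T_\Gamma$ store $Z_v$, which takes at most $c_v$ slots. The result is feasible for (3). It covers every request of $D_\Gamma$ that $Z$ serves below $e$. □

Now fix $F$ and $Z$, and let $W$ and $S$ be as in Theorem 2. For a request or node $x$ with a failed link on its path to the root, let $e(x)$ be the first such link. Call a request $r$ *early* if $Z$ delivers it, $e(r)$ exists, $\ell(r)\ge1$, and

$$d(r)-d(e(r))\le4\sigma_{\ell(r)}.$$

Let $\mathcal E$ be the set of early requests.

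**Lemma 6:** $\lambda(\mathcal E)\le\lambda(S)$.

*Proof:* Let $r\in\mathcal E$ and $e=e(r)$. Since $Z$ serves $r$ from a cache below $e$, we have $d(r)-d(e)\ge1$, and so $t_0(r)\ge d(e)$. Let $j^*$ be the largest scale at which the checkpoint of $r$ is defined and is at least $d(e)$. Put $j=\min\{\ell(r)-1,\,j^*\}$. By (2), checkpoints decrease with the scale, so $t_j(r)\ge d(e)$.

We claim that

$$d(r)-d(e)\le4B\sigma_j.\tag{6}$$

If $j=\ell(r)-1$, this holds because $r$ is early. If $j=j^*$, then either $d(r)<\sigma_{j+1}$ or $t_{j+1}(r)<d(e)$. In both cases $d(r)-d(e)<2\sigma_{j+1}$, which gives (6).

Assign $r$ to its group $\Gamma$ at scale $j$. Since $j<\ell(r)$, we have $r\in D_\Gamma\setminus H_\Gamma$. Since $d(e)\le t_j(r)$, the failed link $e$ lies above the gate, and hence on the route of every member of $\Gamma$. By (6), Lemma 5 applies to $\Gamma$ and $e$.

Let $\Delta$ be the set of requests that $Z$ delivers. Every member of $D_\Gamma\cap\Delta$ is served by $Z$ below $e$, so $\lambda(D_\Gamma\cap\Delta)\le\lambda(H_\Gamma)$. Subtracting $\lambda(H_\Gamma\cap\Delta)$ from both sides gives

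$$\lambda\big((D_\Gamma\setminus H_\Gamma)\cap\Delta\big)\le\lambda(H_\Gamma\setminus\Delta).$$

The set on the left contains all early requests assigned to $\Gamma$. The set on the right lies in $S$, because $X$ serves $H_\Gamma$ below $e$. Sum over the groups to which some request is assigned, and use the disjointness of the sets $H_\Gamma$. □

*Proof of Theorem 2:* The memory and time bounds were proved in Section III-B. We prove $k\lambda(W)\le\lambda(S)$ in three steps.

*Step 1: Normalize the competitor.* Discard the contents of $Z$ at nodes with no failed link above them. For every other node $v$ with $C_v\ge1$, let $u(v)$ be a node of largest capacity on the path from $v$ to the lower end of $e(v)$. If $C_v\le C_{u(v)}/N$, move $Z_v$ to $u(v)$. A node that receives contents has the largest capacity on its own such path, so its contents do not move.

The resulting placement $Z'$ has $|Z'_v|\le2C_v$. It still serves each $r\in W$ below $e(r)$, because copies move upward and never cross a failed link. If $Z'_v\neq\emptyset$, then every node from $v$ to the lower end of $e(v)$ has capacity at most $NC_v$. Therefore

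$$Z'_v\ne\emptyset\ \Longrightarrow\ d(v)-d(e(v))\le N^2C_v\le\sigma_{J_v}.\tag{7}$$

*Step 2: Charge $W$ to Stage 2.* For $r\in W$, choose a node $v$ on its route, below $e(r)$, with $i_r\in Z'_v$. Then $e(v)=e(r)$. Since $X$ loses $r$, this request is pending at $v$ in some class $c$, and its item is not selected there. Charge $r$ to the pair $(v,c)$.

By Rule 3, an unselected item has pending rate at most $\lambda(H_{v,c})/(4kC_v)$ in class $c$. The requests charged to $(v,c)$ involve at most $2C_v$ items. Let $H^*$ be the union of the disjoint sets $H_{v,c}$ over all charged pairs. Then

$$\lambda(W)\le\lambda(H^*)/(2k).\tag{8}$$

*Step 3: Show that $H^*\subseteq S\cup\mathcal E$.* Every charged pair satisfies

$$d(v)-d(e(v))\le2\sigma_c.\tag{9}$$

If $c=J_v$, this follows from (7). Otherwise, a request $r$ charged to the pair has level $c$ and is not served by $X^0$ below $e(v)$. Applying (4) at the lower end of $e(v)$ gives $d(r)-d(e(v))\le2\sigma_c$, and $d(v)\le d(r)$.

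Now let $r'\in H_{v,c}$ for a charged pair. The placement $X$ stores its item at $v$, below $e(v)$, and so shields it. If $Z$ loses $r'$, then $r'\in S$.

Suppose instead that $Z$ delivers $r'$. We have $\ell(r')\ge c$, and $\ell(r')\ge1$ by (5). The link $e(r')$ is $e(v)$ or lies below it. By (5) and (9),

$$d(r')-d(e(r'))\le\big(d(r')-d(v)\big)+\big(d(v)-d(e(v))\big)\le2\sigma_{\ell(r')}+2\sigma_c\le4\sigma_{\ell(r')}.$$

Thus $r'\in\mathcal E$.

Lemma 6 now gives $\lambda(H^*)\le2\lambda(S)$, and (8) yields $k\lambda(W)\le\lambda(S)$. □

*Remark (why two stages):* Popularity ranking alone compares a competitor's advantage with all our hits, as in (8). This is too weak, because the competitor may have the same hits. Stage 1 bounds the shared hits by the competitor's misses. Each stage needs a memory factor $O(k)$ per scale, and these factors add. The scales can therefore be a factor $k+1$ apart, which produces the denominator $\log(k+1)$.

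### D. Joint Caching and Routing With an Additive Loss

In this subsection each request has at most $m$ candidate routes. The routes are chosen after the environment is revealed, and $TP(X)$ is the throughput under the best choice. The proof adapts the minimax and peeling arguments developed for stable committees [19], [20].

**Theorem 3:** For $0<\varepsilon\le1$, one can compute in deterministic polynomial time a placement $X$ with memory factor $O(m/\varepsilon)$ such that $TP(X)\ge TP(Z)-\varepsilon\Lambda$ for all loss rates and every feasible $Z$.

*Proof:* Suppose first that $m=1$. We describe one round, for a request set $D$ and an integer $\kappa\ge1$. Consider $y,z\ge0$ with $\sum_iy_{vi}\le\kappa C_v$ and $\sum_iz_{vi}\le C_v$, and define

$$\Psi(y,z)=\sum_{r\in D}\lambda_r\sum_{l<K}z_{p_li_r}\max\Big\{0,\ 1-\sum_{j\le l}y_{p_ji_r}\Big\}.$$

This function is convex in $y$ and linear in $z$. For $y=\kappa z$, each sum over $l$ is a lower Riemann sum, and is at most $\int_0^{1/\kappa}(1-\kappa u)\,du=1/(2\kappa)$. By the minimax theorem, some $y$ satisfies $\max_z\Psi(y,z)\le\lambda(D)/(2\kappa)$. The maximum equals the sum over $v$ of $C_v$ times the largest coefficient of a variable $z_{vi}$. So such a $y$ is found by linear programming.

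Let $l_r$ be the first position $l<K$ with $\sum_{j\le l}y_{p_ji_r}\ge1/2$, or $K$ if there is none. A request that $Z$ serves before position $l_r$ contributes at least $\lambda_r/2$ to $\Psi(y,Z)$. Such requests therefore have total rate at most $\lambda(D)/\kappa$.

Apply Lemma 3 to the requests with $l_r<K$, taking their first $l_r$ nodes as admissible. With memory factor $2\kappa$, this serves at least half of their rate by position $l_r$. Retire the requests so served, together with those having $l_r=K$. At least half of $\lambda(D)$ is retired. Among the retired requests, any feasible $Z$ serves a rate of at most $\lambda(D)/\kappa$ strictly earlier than we do.

Run rounds $\tau=0,1,\dots$ on the remaining requests, with $\kappa_\tau=\lfloor\kappa(3/4)^\tau\rfloor$, while $\kappa_\tau\ge1$. The union $X$ has memory factor at most $8\kappa$. The rate remaining before round $\tau$ is at most $2^{-\tau}\Lambda$, so the rate that is never retired is at most $\Lambda/\kappa$. Hence the rate that $Z$ serves strictly earlier than $X$ is at most

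$$\frac\Lambda\kappa+\sum_{\tau\ge0}\frac{2^{-\tau}\Lambda}{\kappa(3/4)^\tau/2}=\frac{7\Lambda}\kappa.$$

For general $m$, treat each candidate route as a separate request with the full rate, and take $\kappa=\lceil7m/\varepsilon\rceil$. Use $X$ with the routes that are best for $Z$. All but a rate $\varepsilon\Lambda$ of the demand is then served no later than under $Z$, and so succeeds with at least the same probability. □

## IV. Optimality of the Memory Bounds

### A. Fixed Routing

**Theorem 4:** Let $0<\rho\le1$, $b\ge1$ and $n\ge(4b/\rho)^4$. There is an instance with at most $n$ nodes, divergence $b$ and capacities in $\{0,1\}$ in which a placement $X$ needs memory factor at least

$$\frac{b}{128\,\rho}\cdot\frac{\log n}{\log(2/\rho)}$$

to achieve any one of the following against every feasible $Z$:

(i) $RCS(X)\le RCS(Z)$ in all $\rho$-reliable environments;

(ii) $TP(X)\ge TP(Z)$ in all $\rho$-reliable environments, provided $\rho\le1/2$;

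(iii) $\Lambda-TP(X)\le(1+\rho)(\Lambda-TP(Z))$ for all loss rates.

*Proof:* Let $q=\lceil1/(8\rho)\rceil$ and $R=2q$. Then $\rho(q-1)\le1/8$ and $R\le2/\rho$. In this proof $\sigma_j=R^j$. Put $J=\lfloor\log_R(n/(3b))\rfloor$ and $L=\sigma_J$. Since $3bR^2\le(4b/\rho)^2\le\sqrt n$,

$$J-1\ge\log_R\frac n{3bR^2}\ge\frac{\log n}{2\log(2/\rho)}.\tag{10}$$

*Construction with one server.* Take a line of unit caches $1,\dots,L$, followed by a server. Divide it into consecutive *$j$-blocks* of length $\sigma_j$. For $1\le j<J$, call a $j$-block *active* if it lies in the first half of its $(j+1)$-block. Within each $(j+1)$-block, give the $q$ active $j$-blocks the indices $q,q-1,\dots,1$ in the direction of the server.

Take pairwise disjoint item pools $\Pi_{j,c}$ of size $\sigma_j/2$, for $1\le j<J$ and $1\le c\le q$. Attach $q$ cacheless clients to the first node of each active $j$-block. Client $c$ requests every item of $\Pi_{j,c}$. If the block has index $a$, each of these requests has rate $\delta^{jq+a}$, where $\delta=1/(8R^2)$.

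*A competitor for each client.* Fix an active $j$-block $Q$ with last node $t$, and one of its clients $c$. Let $e$ be the link out of $t$. For $1\le j'<J$, let $t_{j'}$ be the largest multiple of $\sigma_{j'+1}$ that is at most $t$. The placement $Z$ stores $\Pi_{j,c}$ in the first half of $Q$. For each $j'$ with $t_{j'}>0$, it stores all $q$ pools of scale $j'$ on the interval

$$I_{j'}=\big(t_{j'}-\sigma_{j'+1}/2,\ \ t_{j'}-\sigma_{j'}/2\big].$$

This interval has $(R-1)\sigma_{j'}/2\ge q\sigma_{j'}/2$ nodes, so the pools fit.

If $j'<j''$, then either $t_{j''}=t_{j'}$ or $t_{j''}\le t_{j'}-\sigma_{j'+1}$. In both cases $I_{j'}$ and $I_{j''}$ are disjoint. For $j'<j$ we have $t_{j'}=t$, and $I_{j'}$ lies in the second half of $Q$. For $j'\ge j$, the interval precedes $Q$, because $t$ is not a multiple of $\sigma_{j+1}$. Thus $Z$ is feasible.

An active $j'$-block that starts at or before $t_{j'}$ starts before $I_{j'}$, so $Z$ serves its requests before $e$. Apart from $Q$, the blocks that send traffic over $e$ under $Z$ are therefore active $j'$-blocks with $j'\ge j$ that start in $(t_{j'},t]$.

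The rate exponents of these blocks are distinct and exceed that of $Q$. A block whose exponent is larger by $s$ has scale at most $j+s$. Measure rates in units of the rate of one request of $Q$, and write $\sigma=\sigma_j$. The total traffic of these blocks is at most

$$\sum_{s\ge1}\delta^s\,\frac{qR^s\sigma}2=\frac{q\sigma}{2(8R-1)}\le\frac\sigma{16}.$$

The other clients of $Q$ have total rate $(q-1)\sigma/2$, and client $c$ sends nothing over $e$ under $Z$.

*An environment for each client.* Let $x$ be the number of items of $\Pi_{j,c}$ that $X$ does not store in $Q$. Their requests from client $c$ cross $e$ under $X$. In each case below, all unspecified losses and costs are zero.

(i) Give $e$ cost 1, and let data survive the access link of client $c$ with probability $\rho$. The guarantee implies $x/\rho\le(q-1)\sigma/2+\sigma/16$.

(ii) Give $e$ round-trip success probability $1/2$, and give the access links of the other clients of $Q$ round-trip success probability $2\rho$. Losses on access links do not depend on the placement. Comparing the losses on $e$ gives $x\le2\rho(q-1)\sigma/2+\sigma/16$.

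(iii) Let $e$ and the access links of the other clients of $Q$ lose every packet. The guarantee implies $(q-1)\sigma/2+x\le(1+\rho)\big((q-1)\sigma/2+\sigma/16\big)$.

The environments in (i) and (ii) are $\rho$-reliable. Since $\rho(q-1)\le1/8$, each case gives $x\le\sigma/4$.

So every active $j$-block holds at least $q\sigma_j/4$ items from the pools of scale $j$. There are $L/(2\sigma_j)$ such blocks, and different scales use different items. In total, $X$ stores at least $(J-1)qL/8$ copies.

*Construction with $b$ servers.* Take $b$ copies of the construction that share the $L$ caches. Each copy has its own items, clients and server, and its own cacheless relay between any two consecutive caches. The copies share no link, and the divergence is $b$. Each copy has at most $\sum_jqL/(2\sigma_j)\le L/2$ clients, so there are at most $3bL\le n$ nodes.

Each environment above affects only one copy, so the count applies to every copy separately. The memory factor is therefore at least $b(J-1)q/8$. Now use (10) and $q\ge1/(8\rho)$. □

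The ratio of any two rates in this instance is $n^{O(1/\rho)}$, which is polynomial for fixed $\rho$. By continuity, the bound also holds if costs must be strictly positive, as in [1]. Taking $k=\lceil1/\rho\rceil$ in Theorem 1 gives the announced characterization.

**Corollary 1:** Let $n\ge(4b/\rho)^4$. Over fixed-routing instances with at most $n$ nodes and divergence at most $b$, the worst-case memory factor needed for a $\rho$-universal placement is

$$\Theta\!\left(\frac b\rho\cdot\frac{\log n}{\log(2/\rho)}\right).$$

The same bound holds for keeping the lost traffic within a factor $1+\rho$ of the optimum under all loss rates.

### B. Joint Caching and Routing

**Theorem 5:** For $\varepsilon\le1/4$, the guarantee of Theorem 3 requires memory factor at least $m/(2\varepsilon)$ on some instance.

*Proof:* Take $m$ unit caches and $D=\lceil m/\varepsilon\rceil-1$ cacheless clients. The clients request distinct items at unit rate. Each client can reach the server through any one of the caches.

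Suppose that $X$ stores at most $D-m$ items per cache. Each cache then lacks at least $m$ of the items. So we can match the caches to distinct clients whose items they lack. Let the $m$ matching links be perfect, and let all other links lose every packet.

Then $TP(X)=0$, while a feasible placement has throughput $m>\varepsilon D=\varepsilon\Lambda$. Hence the memory factor must exceed $D-m\ge m/(2\varepsilon)$. □

## V. Related Work

The closest work is [1], from which we take the model, the two metrics and the virtual weights. It builds on the caching gain framework of Ioannidis and Yeh [2], [3]. Related guarantees are known for helper networks [4] and for queueing costs [5]. These results optimize one objective with the given memory. A conflict between hit ratio and cost was also reported in [6], and placement is NP-hard already in hierarchies [7].

Guarantees on the cost itself are known when requests may go to any replica and the distances are given. The problem is solvable exactly for hierarchical distances [8] and within a constant factor for general metrics [9]. Those algorithms take the distances as input and do not model losses.

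Comparing against an optimum with smaller caches goes back to Sleator and Tarjan [10]. Cache-oblivious algorithms [11] use this comparison to perform well on all levels of a memory hierarchy at once. That setting corresponds to a line with one source. Lemma 1 shows that the overhead becomes logarithmic when there are many sources. Extra memory for each distance scale or hierarchy level is used in online distributed paging [12], [13], for a given metric. Solutions that are simultaneously near-optimal for a family of cost functions have been studied in network design [14]. We know of no earlier bound on the memory needed to match the optimum of a cache network over all link costs and loss rates.

Several tools are borrowed. The harmonic count in Lemma 1 is standard in windows scheduling [15]. Lemma 3 is a fractional form of the locally greedy analysis [16]. Rule 2 is the random-offset rounding used in broadcast scheduling [17], derandomized as in [18]. Stable lotteries and their iterative rounding are due to Cheng et al. [19] and Jiang et al. [20]. The existence part of Theorem 3 also follows from [20], by treating feasible placements as candidates. Our proof adds a polynomial-time construction for this exponentially large candidate set.

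## VI. Conclusion and Future Work

### A. Conclusion

With fixed routes and known demand, memory can replace knowledge of the loss rates, the link costs and the tradeoff between throughput and delivery cost. For $\rho$-reliable environments and $n\ge(4b/\rho)^4$, the worst-case price is a factor $\Theta\big((b/\rho)\log n/\log(2/\rho)\big)$, and it is attained in polynomial time. This gives a worst-case answer to the question of [1] about when the two metrics agree. They can be aligned in all such environments at once, at a price that is linear in route divergence, nearly linear in $1/\rho$, and only logarithmic in network size.

### B. Future Work

Our algorithm is centralized, its constants have not been optimized, and we have not evaluated it by simulation. A distributed version with the same memory factor would be useful. The leading constant is open even for a lossless line, where Lemma 1 gives the lower bound $\ln L-1$. It is also open how much less memory suffices when all sources share one Zipf popularity profile.
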